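\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{thm}[mydef]{Theorem}
\newtheorem{lem}[mydef]{Lemma}
\newtheorem{prop}[mydef]{Proposition}
\newtheorem{cor}[mydef]{Corollary}

\newcommand\B{\mathbb{B}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\Sf{S_{\mathrm{Fast}}}
\newcommand\Sk{S_{Kt}}

\title{Tight Loss Bounds for Speed Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the loss bound of \citet{filan} for the speed prior $\Sk$. Their theorem needs a polynomial-time semimeasure that matches the true measure up to a constant factor. We obtain the same bound for every measure that can be sampled in polynomial time, and for every measure with a polynomial-time upper bound of polynomial total mass. We also show that a bound of the same order holds with high probability at all times simultaneously. The resulting excess loss of $O(\sqrt{n\log n})$ is optimal in general. It falls to $O(\sqrt n)$ at most horizons, and at all horizons if the reference machine samples the measure in linear time. We also answer the open question of whether Schmidhuber's speed prior predicts stochastic sequences. It does not: on the usual universal machines there is a loss function for which it has linear excess loss on a hidden Markov source. Finally, $\Sk$ can be approximated in randomised exponential time.
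\end{abstract}

\tableofcontents

\section{Introduction}

In sequence prediction, bits $x_1,x_2,\dotsc$ arrive from an unknown measure $\mu$, and each must be predicted before it is seen. A predictor is judged by its \emph{regret}: the amount by which its expected loss over $n$ steps exceeds the expected loss $L_n$ of a predictor that knows $\mu$. Solomonoff's prior $M$ has regret $O(1+\sqrt{L_n})$ for every computable $\mu$ \citep{hutter05}, but cannot itself be computed.

Speed priors regain computability by charging programs for their running time. The first was the prior $\Sf$ of \citet{schmidhuber}. \citet{filan} defined a variant $\Sk$, and their main result (Theorem~9) bounds its regret by
\begin{equation}\label{eq:old}
O\big(\log n+\sqrt{L_n\log n}\big)
\end{equation}
whenever $\mu$ is within a constant factor of a semimeasure computable in polynomial time. \citet[Sec.~3.6.2]{leike} derived merging results from their analysis, but we know of no stronger loss bound for either prior. Filan et al.\ ask whether \eqref{eq:old} can be improved, and they suspect that it fails for $\Sf$ on stochastic sequences.

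Our first contribution, in Section~\ref{sec:upper}, weakens the hypothesis of their theorem and strengthens its conclusion. It suffices to have a sampler for $\mu$, or a one-sided estimate of $\mu$ whose total mass is polynomial. The estimate need not be a semimeasure, and $\mu$ need not be computable. We bound the realised loss as well as the expected loss. We also show that the logarithm in $\sqrt{n\log n}$ is needed only at rare horizons, and that for a sequential sampler it can be replaced by the logarithm of the time spent \emph{per symbol}.

Our second contribution, in Section~\ref{sec:lower}, is to show that the rate is tight. On our enlarged class, no predictor has worst-case regret of lower order than $\sqrt{n\log n}$. On the original class, each term of \eqref{eq:old} is attained for some reference machine, and under a standard derandomisation hypothesis the term $\log n$ is attained for every reference machine. Section~\ref{sec:remove} shows that on the original class the logarithms disappear for a suitable machine with barely superpolynomial overhead.

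Our third contribution, in Section~\ref{sec:fast}, confirms the suspicion about $\Sf$ for every reference machine that simulates finite automata efficiently. Section~\ref{sec:time} gives a randomised algorithm for $\Sk$ that is exponentially faster than the known deterministic one.

\section{Preliminaries}

\subsection{Setup and notation}

Let $\B=\{0,1\}$ and let $\epsilon$ be the empty string. We write $x\sqsubseteq y$ when $x$ is a prefix of $y$, and $\log$ for the binary logarithm. Machines are multitape monotone Turing machines, which read and print at most one bit per step. A string $q$ is a \emph{program for $x$} on $T$ if $T$ has read exactly $q$ at the moment its output becomes $x$.

A \emph{universal machine} $U$ has, for every $T$, a nonempty code $I(T)$ such that $I(T)q$ is a program for $x$ on $U$ whenever $q$ is one on $T$. It is a \emph{reference machine} if $t$ steps of $T$ cost $(2t)^{O(1)}$ steps of $U$. Unless stated otherwise, $U$ is an arbitrary reference machine.

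We write $p\to x$ if $p$ is a program for $x$ on $U$, and $t(p,x)\geq|x|$ for its running time. For an infinite input $\omega$, let $t(\omega,x)$ be the time at which the output becomes $x$, or $\infty$ if it never does. A rational-valued function is computed by printing a numerator and a denominator.

A \emph{semimeasure} is a function $\rho\geq0$ on $\B^*$ with $\rho(\epsilon)\leq1$ and $\rho(x0)+\rho(x1)\leq\rho(x)$. A \emph{measure} has equality in both. For a semimeasure $\rho$, a measure $\mu$ and $a>0$, Ville's inequality states that
\begin{equation}\label{eq:ville}
\Pr\nolimits_\mu\big[\exists n:\ \rho(x_{1:n})>a\,\mu(x_{1:n})\big]\leq 1/a .
\end{equation}

\subsection{$M$, $\Sk$ and $\Sf$}

The three priors are the semimeasures that equal $1$ at $\epsilon$ and are otherwise given by
\begin{gather*}
M(x)=\sum_{p\to x}2^{-|p|},\qquad
\Sk(x)=\sum_{p\to x}\frac{2^{-|p|}}{t(p,x)}=\E_\omega\Big[\frac1{t(\omega,x)}\Big],\\
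\Sf(x)=\sum_{i\geq1}2^{-i}\sum_{\substack{p\to x\\ |p|+\log t(p,x)\leq i}}2^{-|p|},
\end{gather*}
where $\omega$ is uniformly random. Summing over $i$ for each fixed $p$ gives the following \citep[cf.][Prop.~3]{filan}:
\begin{equation}\label{eq:fast}
\sum_{p\to x}\frac{4^{-|p|}}{t(p,x)}\leq\Sf(x)\leq2\sum_{p\to x}\frac{4^{-|p|}}{t(p,x)} .
\end{equation}
The left-hand side is also a lower bound on $\Sk(x)$.

\subsection{Predictors and regret}

Predicting $y\in\B$ when the next bit is $b$ costs $\ell(b,y)\in[0,1]$. After seeing $x_{<t}$, the predictor $\Lambda_\rho$ outputs a minimiser $y_t^\rho$ of $\sum_b\rho(x_{<t}b)\ell(b,y)$, with ties broken by any fixed rule. Put
\[
\hat L_n=\sum_{t\leq n}\ell(x_t,y_t^\mu),\qquad
\hat R_n(\rho)=\sum_{t\leq n}\ell(x_t,y_t^\rho)-\hat L_n ,
\]
and let $L_n$ and $R_n(\rho)$ be their $\mu$-expectations. Every history contributes a nonnegative amount to $R_n(\rho)$.

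Let $D_n(\rho)=\E_\mu\ln\big(\mu(x_{1:n})/\rho(x_{1:n})\big)$. The unit loss bound \citep[Thm.~3.48]{hutter05} states that
\begin{equation}\label{eq:unit}
R_n(\rho)\leq2D_n(\rho)+2\sqrt{L_nD_n(\rho)}
\end{equation}
for a positive measure $\rho$. It extends to positive semimeasures, because the \emph{normalisation} $\tilde\rho(b\mid x)=\rho(xb)/(\rho(x0)+\rho(x1))$ defines a measure $\tilde\rho\geq\rho$ with the same predictions.

\section{Speed priors}

This section collects four properties of the priors. The first two are lower bounds on $\Sk$, and take the place of the arithmetic coding argument of \citet{filan}.

\subsection{$\Sk$ dominates samplers}

The first is a form of the familiar fact that time-bounded universal distributions dominate samplable ones \citep{loz,hn,voitovych}.

\begin{prop}\label{prop:sample}
Suppose that a randomised algorithm, on input $1^n$, halts after a random number $\theta\geq1$ of steps with output $X$. Then there is a constant $c$ such that, for all $n\geq1$ and $x\in\B^n$,
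\[
\Sk(x)\geq\E\big[\one\{X=x\}(n+\theta)^{-c}\big].
\]
\end{prop}

\begin{proof}
Let $T$ read a prefix-free code for $n$ of length at most $2\log n+1$, run the algorithm with further input bits as its coins, and print the result. A random input to $U$ begins with $I(T)$ and the code for $n$ with probability at least $2^{-|I(T)|-1}n^{-2}$. In that case $U$ prints $X$ within $(n+\theta)^{O(1)}$ steps. Since $n+\theta\geq n+1\geq2$, the probability factor can be absorbed into $c$.
\end{proof}

\subsection{$\Sk$ dominates rough estimates}

Arithmetic coding needs a semimeasure. Normalising a general estimate $f$ one symbol at a time does not supply a useful one, since a constant factor may be lost at every symbol. We instead let $f$ drive a branching process, in the spirit of \citet{aldous}. We analyse it by conditioning on one line of descent, a device used by \citet{lpp} and \citet{alv}.

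\begin{prop}\label{prop:branch}
Let $f:\B^*\to\mathbb Q_{\geq0}$ be computable in time $O(h(|x|))$, where $h(n)\geq n+1$ is nondecreasing, and let $f(\epsilon)=1$. There is a constant $c$ such that, whenever $n\geq1$ and $f$ is positive on all prefixes of $x\in\B^n$,
\[
\Sk(x)\geq\frac{f(x)}{(h(n)W(x))^{c}},
\quad\text{where}\quad
W(x)=\sum_{k=0}^n\ \sum_{\substack{y\sqsupseteq x_{1:k}\\|y|\leq n}}\frac{f(y)}{f(x_{1:k})} .
\]
\end{prop}

\begin{proof}
Obtain $g$ by rounding each positive value of $f$ down to a power of two, so that $f/2\leq g\leq f$. Define a finite labelled tree whose root has label $\epsilon$. For a vertex labelled $y$ with $|y|<n$, and each $b\in\B$ with $r:=g(yb)/g(y)>0$, attach $\max(r,1)$ children labelled $yb$. Keep the edge to each of these children with probability $\min(r,1)$, independently of all other edges. A vertex is \emph{alive} if all edges between it and the root are kept. Let $N$ be the number of living vertices.

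A living vertex labelled $y$ has on average $g(yb)/g(y)$ living children labelled $yb$. By telescoping, it has on average at most $g(z)/g(y)$ living descendants labelled $z\sqsupseteq y$, with equality if $g$ does not vanish between $y$ and $z$. In particular,
\begin{equation}\label{eq:first}
\sum_{v\text{ labelled }x}\Pr[v\text{ alive}]=g(x).
\end{equation}

Fix $v$ labelled $x$, with ancestors $v_0,\dots,v_n=v$. Conditioning on $v$ being alive affects only the edges of this path. Every vertex has a last ancestor $v_k$ on the path, possibly itself, and is joined to $v_k$ by edges off the path. Grouping vertices by $k$ gives
\begin{equation}\label{eq:second}
\E[N\mid v\text{ alive}]\leq\sum_{k=0}^n\ \sum_{\substack{y\sqsupseteq x_{1:k}\\|y|\leq n}}\frac{g(y)}{g(x_{1:k})}\leq2W(x).
\end{equation}

Now consider the following algorithm. It lists the living vertices level by level, draws an index of $\lceil\log N\rceil$ random bits, and outputs the label of the vertex with that index if there is one. Each living vertex is chosen with probability at least $1/(2N)$. When $r<1$, deciding whether to keep the edge takes $\log(1/r)=O(h(n))$ coin tosses. When $r\geq1$, all $r$ children are alive, so creating them can be charged to $N$. The running time is therefore $(h(n)N)^{O(1)}$. By Proposition~\ref{prop:sample}, for some constant $d$,
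\begin{align*}
\Sk(x)&\geq\sum_{v\text{ labelled }x}\Pr[v\text{ alive}]\;\E\big[(h(n)N)^{-d}\bigm| v\text{ alive}\big]\\
&\geq g(x)\,(2h(n)W(x))^{-d}.
\end{align*}
The second line uses Jensen's inequality, \eqref{eq:first} and \eqref{eq:second}. As $h(n)W(x)\geq2$, we may take $c=2d+1$.
\end{proof}

\subsection{Additive approximation}

We write $\mathrm{prBPP}=\mathrm{prP}$ for the hypothesis that every promise problem solvable in randomised polynomial time is solvable in deterministic polynomial time. It implies that the acceptance probability of a circuit can be found to within $\delta$ in deterministic time polynomial in the circuit size and $1/\delta$.

\begin{prop}\label{prop:add}
The following can be computed to within $\delta$ in time polynomial in $|x|$ and $1/\delta$:
\begin{enumerate}
\item[(i)] $\Sf(x)$, deterministically;
\item[(ii)] $\Sk(x)$, with failure probability $\beta\leq1/3$, at the cost of a factor $\log^{O(1)}(1/\beta)$ in the time;
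\item[(iii)] $\Sk(x)$, deterministically, if $\mathrm{prBPP}=\mathrm{prP}$.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), the terms with $i>k=\lceil\log(1/\delta)\rceil$ total at most $\delta$. The others are found by running all programs of length at most $k$ for $2^k$ steps.

Next, $\Sk(x)$ is within $\delta/2$ of $\E_\omega[\one\{t(\omega,x)\leq2/\delta\}/t(\omega,x)]$. The variable inside lies in $[0,1]$ and can be sampled by running $U$ for $2/\delta$ steps, so Hoeffding's inequality gives (ii). Its mean is $\sum_{j\leq2/\delta}\Pr[t(\omega,x)=j]/j$. Each probability in this sum is the acceptance probability of a polynomial-size circuit, which gives (iii).
\end{proof}

\subsection{Dependence on the reference machine}

A universal machine can favour one sampler by slowing everything else down. Tailored machines have been used against other priors by \citet{hutter06} and \citet{bad}.

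\begin{prop}\label{prop:clock}
Let $g(n)\geq n+1$ be nondecreasing and computable in time $g(n)^{O(1)}$. Suppose that, on every input, the machine $V$ prints its $n$th symbol at most $g(n)$ steps after the previous one (or after starting, if $n=1$). Let $\nu$ be its output measure on a random input. Then there are a function $\tau$ and a universal machine $U$, simulating $t$ steps in time $g(t)^{O(1)}$, with the following properties.
\begin{enumerate}
\item[(i)] On input $0\omega$, $U$ acts as $V$ does on $\omega$, and prints symbol $n$ exactly at step $\tau(n)$.
\item[(ii)] On input $1\omega$, $U$ does not print symbol $n$ before step $n^{38}\tau(n)$.
\end{enumerate}
Consequently, for $n\geq1$ and $x\in\B^n$,
\begin{equation}\label{eq:clock}
2\tau(n)\Sk(x)=\nu(x)+e(x),\qquad e\geq0,\qquad\sum_{x\in\B^n}e(x)\leq n^{-38}.
\end{equation}
\end{prop}

\begin{proof}
After reading $0$, $U$ runs $V$ in parallel with a clock on separate tapes. For $n=1,2,\dotsc$ the clock computes $g(n)$, waits for more than $g(n)$ steps, and ticks. The clock reads no input, so its $n$th tick comes at a fixed time $\tau(n)=g(n)^{O(1)}$. Whenever $V$ is about to print, it is suspended until the next tick.

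After reading $1$, $U$ runs an ordinary reference machine. Before printing symbol $n$, it idles for at least $n^{38}\tau(n)$ steps by repeatedly running the clock up to its $n$th tick. A computation of $t$ steps prints at most $t$ symbols, so its simulation costs $g(t)^{O(1)}$.

Splitting $\E_\omega[1/t(\omega,x)]$ according to the first input bit gives \eqref{eq:clock}.
\end{proof}

If $g$ is a polynomial, this $U$ is a reference machine.

\section{Loss bounds}

\subsection{Upper bounds}\label{sec:upper}

\begin{mydef}\label{def:cover}
Let $h(n)\geq n+1$ and $Z(n)\geq1$ be nondecreasing. A measure $\mu$ is \emph{$(h,Z)$-covered} if at least one of the following holds.
\begin{enumerate}
\item[(E)] Some $f:\B^*\to\mathbb Q$, computable in time $O(h(|x|))$, satisfies $f\geq\mu$ and $\sum_{x\in\B^n}f(x)\leq Z(n)$ for all $n$.
\item[(S)] Some randomised algorithm, on input $1^n$, halts in time $O(h(n))$ and outputs each $x\in\B^n$ with probability at least $\mu(x)/Z(n)$.
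\end{enumerate}
It is \emph{polynomially covered} if $h$ and $Z$ can be taken to be polynomials.
\end{mydef}

The measures treated by \citet{filan} satisfy (E) with $Z$ constant and $f$ a multiple of a semimeasure. Any polynomial-time estimate that is correct up to a polynomial factor also gives (E), after rescaling. Condition (S) admits sources whose probabilities we have no efficient way to estimate, such as streams from pseudorandom generators.

\begin{thm}[\emph{Loss of $\Sk$ on covered measures}]\label{thm:main}
Let $\mu$ be $(h,Z)$-covered. There is a constant $C$, depending only on $U$, $h$ and the algorithm in Definition~\ref{def:cover}, such that the following hold for every loss function, with $G_n=C\ln(h(n)Z(n))$.
\begin{enumerate}
\item[(i)] For all $n\geq1$, we have $D_n(\Sk)\leq G_n$ and
\[
R_n(\Sk)\leq2G_n+2\sqrt{L_nG_n}.
\]
\item[(ii)] For $0<\delta<1$, put $G_{n,\delta}=G_n+C\ln(1/\delta)$. With $\mu$-probability at least $1-\delta$, simultaneously for all $n\geq1$,
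\[
\hat R_n(\Sk)\leq4G_{n,\delta}+8\sqrt{\hat L_nG_{n,\delta}}.
\]
\item[(iii)] For all $n\geq1$, we have $\sum_{m\leq n}\big(R_m(\Sk)/m\big)^2\leq8G_n$.
\end{enumerate}
\end{thm}

Part (ii) rests on a pathwise version of \eqref{eq:unit}. Its proof uses the multiplicative update of \citet{prod}. For earlier high-probability bounds on mixture predictors, see \citet{lattimore} and \citet{frey}.

\begin{lem}\label{lem:path}
Let $\rho$ be a positive semimeasure, $\mu$ a measure and $0<\delta<1$. With $\mu$-probability at least $1-\delta$, for all $n\geq1$,
\[
\hat R_n(\rho)\leq4G+8\sqrt{\hat L_nG},\quad\text{where}\quad
G=\max\Big\{0,\ln\frac{\mu(x_{1:n})}{\rho(x_{1:n})}\Big\}+\ln\frac{4n}\delta .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Put $z_t(b)=\ell(b,y_t^\rho)-\ell(b,y_t^\mu)\in[-1,1]$ and $z_t=z_t(x_t)$. The choice of $y_t^\rho$ means that
\begin{equation}\label{eq:opt}
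\sum_b\rho(x_{<t}b)\,z_t(b)\leq0 .
\end{equation}
Hence $\rho_\eta(x_{1:n})=\rho(x_{1:n})\prod_{t\leq n}(1+\eta z_t)$ is a semimeasure for each $\eta\in\{\frac12,\frac14,\dotsc\}$, and so is $\sum_\eta\eta\rho_\eta$. By \eqref{eq:ville}, with probability at least $1-\delta$ we have $\eta\rho_\eta(x_{1:n})\leq\mu(x_{1:n})/\delta$ for all $n$ and $\eta$. Assume that this event occurs.

Since $\ln(1+u)\geq u-u^2$ for $|u|\leq\frac12$, every such $\eta\geq1/(4n)$ satisfies
\[
\eta\hat R_n-\eta^2\sum_{t\leq n}z_t^2\leq G.
\]
Also $z_t^2\leq|z_t|\leq z_t+2\ell(x_t,y_t^\mu)$, so $\sum_{t\leq n} z_t^2\leq\hat R_n+2\hat L_n$. Therefore $\eta(1-\eta)\hat R_n\leq2\eta^2\hat L_n+G$, and
\[
\hat R_n\leq4\eta\hat L_n+2G/\eta .
\]
Take $\eta$ to be the largest power of two not exceeding $\min\{\frac12,(G/\hat L_n)^{1/2}\}$. This is at least $1/(4n)$, because $G\geq1$ and $\hat L_n\leq n$. The claim follows from $\eta\hat L_n\leq(\hat L_nG)^{1/2}$ and $1/\eta\leq2+2(\hat L_n/G)^{1/2}$.
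\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first find a constant $c$ and random variables $Y_n\geq1$ such that, almost surely,
\begin{equation}\label{eq:Y}
\ln\frac{\mu(x_{1:n})}{\Sk(x_{1:n})}\leq c\ln(h(n)Y_n),\qquad\E_\mu Y_n\leq(n+1)^2Z(n).
\end{equation}
Under (S), Proposition~\ref{prop:sample} gives this with $Y_n=Z(n)$. Under (E), we may reset $f(\epsilon)$ to $1$. Then $f$ is positive on every string of positive probability, and Proposition~\ref{prop:branch} gives the first inequality with $Y_n=W(x_{1:n})$. For the second,
\[
\E_\mu W(x_{1:n})=\sum_{k=0}^n\ \sum_{\substack{u\in\B^k\\\mu(u)>0}}\frac{\mu(u)}{f(u)}\sum_{\substack{y\sqsupseteq u\\|y|\leq n}}f(y)
\leq(n+1)\sum_{|y|\leq n}f(y)\leq(n+1)^2Z(n).
\]

Jensen's inequality and \eqref{eq:Y} give $D_n(\Sk)\leq c\ln(h(n)^3Z(n))$. Together with \eqref{eq:unit}, this proves (i).

By Markov's inequality, $Y_n>2n(n+1)^3Z(n)/\delta$ has probability at most $\delta/(2n(n+1))$. These probabilities sum to $\delta/2$. Outside these events, the left side of \eqref{eq:Y} is at most $c\ln(2h(n)^5Z(n)/\delta)$ for all $n$. Lemma~\ref{lem:path}, applied with $\delta/2$, now proves (ii).

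For (iii), abbreviate $R_t=R_t(\Sk)$ and $D_t=D_t(\Sk)$, and let $r_t=R_t-R_{t-1}\geq0$. By \eqref{eq:opt},
\[
r_t\leq\E_\mu\sum_b\big|\mu(b\mid x_{<t})-\tilde S_{Kt}(b\mid x_{<t})\big| .
\]
Normalising only increases conditional probabilities, so the expected relative entropy between these two conditional distributions is at most $D_t-D_{t-1}$. The inequalities of Jensen and Pinsker then give
\begin{equation}\label{eq:step}
r_t^2\leq2(D_t-D_{t-1}).
\end{equation}
By Hardy's inequality, $\sum_{m\leq n}(R_m/m)^2\leq4\sum_{t\leq n}r_t^2\leq8D_n$.
\end{proof}

\begin{cor}\label{cor:main}
If $\mu$ is polynomially covered, then \eqref{eq:old} holds, and the horizons $n$ with $R_n(\Sk)>a\sqrt n$ have upper logarithmic density $O(1/a^2)$. If $\mu$ is $(h,Z)$-covered with $h(n)Z(n)=2^{o(n)}$, then $R_n(\Sk)=o(n)$.
\end{cor}

\begin{proof}
By (iii), the sum of $1/m$ over the exceptional horizons $m\leq n$ is at most $8G_n/a^2$. The other claims follow from (i).
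\end{proof}

For an application, let $\mathcal M$ be any class of measures whose maximum likelihood $\hat\mu(x)=\sup_{\mu\in\mathcal M}\mu(x)$ can be approximated to a polynomial factor in polynomial time. Condition (E) gives
\[
D_n(\Sk)=O\Big(\log n+\log\sum_{x\in\B^n}\hat\mu(x)\Big)
\]
uniformly over $\mu\in\mathcal M$, including its incomputable members. The second term is the minimax regret of $\mathcal M$ under logarithmic loss \citep{shtarkov}.

Part of $D_n(\Sk)$ reflects only the time needed to print $n$ symbols. Every program pays this cost, and the next theorem removes it from the bound.

\begin{thm}[\emph{Only time per symbol matters}]\label{thm:linear}
Suppose that $U$, given a string $q$ followed by random bits, prints a $\mu$-distributed sequence. Suppose that the first $n$ symbols take expected time at most $ns(n)$, where $s$ is nondecreasing. Then
\[
R_n(\Sk)\leq1+5\sqrt{n\ln\big(2^{|q|+1}s(n)\big)} .
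\]
\end{thm}

\begin{proof}
Let $\theta_m$ be the time taken for $m$ symbols. For $x\in\B^m$ with $\mu(x)>0$, Jensen's inequality gives $\Sk(x)\geq2^{-|q|}\mu(x)/\E[\theta_m\mid x]$. A second application gives $D_m\leq\ln(2^{|q|}ms(m))$. On the other hand, $\sum_{x\in\B^m}\Sk(x)\leq1/m$, so $D_m\geq\ln m$.

Put $B=\ln(2^{|q|+1}s(n))$ and $m'=\min(2m,n)$ for $m<n$. Then $D_{m'}-D_m\leq B$. By \eqref{eq:step} and the Cauchy--Schwarz inequality, $R_{m'}-R_m\leq\sqrt{2mB}$. Summing over the powers of two $m<n$ yields $R_n\leq R_1+\sqrt{2nB}/(1-2^{-1/2})$.
\end{proof}

The regret is thus $O(\sqrt n)$ if $U$ samples $\mu$ in linear time, and $O(\sqrt{n\log\log n})$ if it does so in time $n\log^{O(1)}n$.

\subsection{Lower bounds}\label{sec:lower}

Throughout this subsection the loss is $0$-$1$. Since $L_n\leq n$, a regret of order $\sqrt{n\log n}$ matches the second term of \eqref{eq:old}. Since $L_n=0$ for a deterministic sequence, $\log n$ errors match the first.

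\begin{thm}[\emph{The rate is optimal}]\label{thm:opt}\leavevmode
\begin{enumerate}
\item[(i)] For every predictor $\Lambda:\B^*\to\B$, computable or not, there is a polynomially covered measure on which its regret is $\Omega(\sqrt{n\log n})$ for infinitely many $n$.
\item[(ii)] There are a reference machine and a polynomial-time computable measure with $R_n(\Sk)=\Omega(\sqrt{n\log n})$ for infinitely many $n$.
\item[(iii)] There is a reference machine on which $\Lambda_{\Sk}$ makes at least $\log n-O(1)$ errors on $0^n$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $N_j=2^{2^j}$, and for $j\geq1$ call $(N_{j-1},N_j]$ \emph{stage $j$}. Put $\eps_1=\eps_2=\frac12$, and $\eps_t=2^{\lfloor(j-2^j)/2\rfloor}$ for $t$ in stage $j$. In stage $j$ we have $2^{j-1}/N_j\leq\eps_t^2\leq2^j/N_j$ and $\log t>2^{j-1}$. Hence, for $t\geq2$,
\begin{equation}\label{eq:eps}
\frac1t\leq\eps_t\leq\frac12,\qquad\sum_{i\leq t}\eps_i^2\leq4\log t,\qquad
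\sum_{i\text{ in stage }j}\eps_i=\Omega\big(\sqrt{N_j\log N_j}\big).
\end{equation}

(i) We define $\mu$ recursively, writing $K_t=2^t\mu(x_{1:t})$. If $t$ is in stage $j$ and $K_{t-1}\leq N_j^7$, give probability $(1+\eps_t)/2$ to the bit that $\Lambda$ does not predict. Otherwise make $x_t$ uniform. In stage $j$ we have $K_t\leq2N_j^7\leq2t^{14}$, so (E) holds with $f(x)=2(|x|+1)^{14}2^{-|x|}$.

Under $\mu$, the process $K_t$ is a submartingale with $\E K_{N_j}\leq\prod_{t\leq N_j}(1+\eps_t^2)\leq N_j^6$. By Doob's inequality, with probability at least $\frac12$ every step of stage $j$ is biased. A biased step has conditional regret $\eps_t$, so \eqref{eq:eps} gives the claim at $n=N_j$.

(ii) Let $\mu$ and $\nu$ make the bits independent, with $x_t=1$ having probability $(1+\eps_t)/2$ and $(1-\eps_t)/2$ respectively. These probabilities are dyadic, and both measures can be computed and sampled exactly in polynomial time. Apply Proposition~\ref{prop:clock} to the sampler for $\nu$.

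For $t\geq2$, let $H_t\subseteq\B^{t-1}$ be the set of histories after which $\Lambda_{\Sk}$ predicts $1$. By \eqref{eq:clock}, each $x\in H_t$ has $e(x1)\geq\nu(x0)-\nu(x1)=\eps_t\nu(x)$. So $\nu(H_t)\leq t^{-37}$. The Cauchy--Schwarz inequality and \eqref{eq:eps} give
\[
\mu(H_t)^2\leq\nu(H_t)\sum_{x\in\B^{t-1}}\frac{\mu(x)^2}{\nu(x)}
=\nu(H_t)\prod_{i<t}\Big(1+\frac{4\eps_i^2}{1-\eps_i^2}\Big)\leq t^{-37}\exp(24\log t)\leq t^{-2}.
\]
The regret at step $t$ is therefore $\eps_t(1-\mu(H_t))\geq\eps_t/2$, and \eqref{eq:eps} applies again.

(iii) Let $\nu$ print $0$ at all times except powers of two, when it prints $1$ with probability $\frac34$. Apply Proposition~\ref{prop:clock}. If $t\geq2$ is a power of two, then $\nu(0^{t-1}1)-\nu(0^t)=t^{-2}/2>t^{-38}$. By \eqref{eq:clock}, the prediction at time $t$ is $1$.
\end{proof}

Parts (ii) and (iii) use special machines. The next theorem applies to all reference machines. It also shows that the $O(\log n)$ error bound for $\Sf$ on deterministic sequences \citep[Thm.~12]{filan} is tight. Its proof adapts their adversarial sequence, restricting the adversary to so few positions that the prior stays cheap to compute.

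\begin{thm}[\emph{Logarithmically many errors on every machine}]\label{thm:every}
Let $S=\Sf$, or let $S=\Sk$ and assume $\mathrm{prBPP}=\mathrm{prP}$. For every reference machine and every $a>0$, there is a polynomial-time computable sequence on which $\Lambda_S$ makes at least $a\log n-O(1)$ errors in the first $n$ steps.
\end{thm}

\begin{proof}
Fix an integer $r\geq1$. Call the positions $2^j+i$ with $j\geq r$ and $0\leq i<r$ \emph{active}. There are $m=r\log n+O(1)$ active positions up to $n$. Call a string \emph{admissible} if it is $0$ at all other positions.

Consider a machine that reads $1^r0$ and then prints an admissible sequence, treating the active positions in groups of ten. For each group it reads a flag. If the flag is $1$ it reads ten bits for the group, and otherwise it uses ten zeros. An admissible $x\in\B^n$ with $k$ ones then has a program of length at most $m/10+10k+O(1)$. By \eqref{eq:fast},
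\begin{equation}\label{eq:sparse}
-\log S(x)\leq m/5+20k+c\log n+O(1).
\end{equation}
The $O(1)$ terms depend on $r$. The constant $c$ does not, because one polynomial-time machine serves all $r$. As $k\leq m$, there is an integer $d$ with $S(x)\geq(|x|+1)^{-d}$ for all admissible $x$.

We now construct an admissible sequence. At an active position with history $x$, compute $S(x0)-\frac58S(x)$ with error less than $(|x|+1)^{-d}/8$. This takes polynomial time by Proposition~\ref{prop:add}. Append $1$ if the result is positive, and $0$ otherwise.

If $1$ is appended, then $S(x0)>S(x)/2$. Hence $S(x1)<S(x)/2$, and the predictor errs. If $0$ is appended, then $S(x0)<\frac34S(x)$. So every $1$ in the sequence is an error, and $S(x_{1:n})\leq(3/4)^m\leq2^{-2m/5}$.

Take $r\geq10c$, so that $c\log n\leq m/10+O(1)$. Then \eqref{eq:sparse} forces $k\geq m/200-O(1)$. It remains to take $r\geq200a$ as well.
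\end{proof}

\subsection{Removing the logarithm}\label{sec:remove}

On the class of \citet{filan}, $\Sk$ can attain Solomonoff's rate once the simulation overhead is allowed to be superpolynomial, however slightly. The machine below achieves this by concealing polynomial differences in speed. It is built on a mixture of clocked programs, a standard construction \citep[cf.][]{vovk,bloem}.

\begin{thm}[\emph{Solomonoff's rate on a slower machine}]\label{thm:slow}
Let $g$ be as in Proposition~\ref{prop:clock}, with $g(n)=n^{\omega(1)}$. There is a universal machine with overhead $g(t)^{O(1)}$ on which
\[
R_n(\Sk)=O\big(1+\sqrt{L_n}\big)
\]
for every measure $\mu$ that is at most a constant multiple of a polynomial-time computable semimeasure. If $\mathrm{EXP}=\mathrm{BPP}$, there is such a machine with polynomial overhead.
\end{thm}

\begin{proof}
Let $F_1,F_2,\dotsc$ be an efficient enumeration of programs in which each occurs infinitely often. For $i\leq n$ and $x\in\B^{n-1}$, give an interpreter $g(n)$ steps to evaluate $a_0=F_i(x0)$ and $a_1=F_i(x1)$. If these are nonnegative fractions with positive sum, let $\pi_i(1\mid x)$ be $(1-2^{-n})a_1/(a_0+a_1)$, rounded up to a multiple of $2^{-n}$. Otherwise let it be $\frac12$. Put $\pi_i(0\mid x)=1-\pi_i(1\mid x)$. In the first case,
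\begin{equation}\label{eq:round}
\pi_i(b\mid x)\geq(1-2^{-n})\frac{a_b}{a_0+a_1}\qquad\text{for both }b.
\end{equation}

The machine $V$ tosses one coin before each symbol, and prints uniform bits until it first sees heads. If that happens before symbol $i$, it samples from $\pi_i$ from then on. It needs $g(n)^{O(1)}$ steps for symbol $n$. Let $\nu$ be its output measure, and take $U$ from Proposition~\ref{prop:clock}.

Suppose that $\mu=O(\varphi)$ for a polynomial-time semimeasure $\varphi$. Choose $i$ so that $F_i$ computes $\varphi$ and the time limit suffices for all $n\geq i$. Multiply \eqref{eq:round} along a string, using $\varphi(x0)+\varphi(x1)\leq\varphi(x)$ and $\prod_{n\geq1}(1-2^{-n})>\frac14$. This gives $\nu\geq4^{-i-1}\varphi$, so $\nu\geq\alpha\mu$ for some $\alpha>0$. By \eqref{eq:clock},
\[
\tilde S_{Kt}(b\mid x)\geq\nu(b\mid x)\Big(1+\frac{e(x0)+e(x1)}{\nu(x)}\Big)^{-1}.
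\]
Taking logarithms and $\mu$-expectations yields
\[
D_n(\tilde S_{Kt})\leq\ln(1/\alpha)+\alpha^{-1}\sum_{t\geq1}t^{-38}=O(1),
\]
and \eqref{eq:unit} proves the first claim.

For the second, define $\pi_i$ using the time limit $2^n$. The $n+1$ binary digits of $\pi_i(1\mid x)$ are computable in exponential time, uniformly in $i\leq n$. If $\mathrm{EXP}=\mathrm{BPP}$, then $V$ can find all of them in time $n^{O(1)}$ with failure probability at most $2^{-n}$, using fresh coins. This costs one more factor of $1-2^{-n}$ in \eqref{eq:round}. The same proof applies, and Proposition~\ref{prop:clock} now gives polynomial overhead.
\end{proof}

In particular, an unconditional proof of Theorem~\ref{thm:every} for $\Sk$ would separate $\mathrm{EXP}$ from $\mathrm{BPP}$.

\subsection{$\Sf$ on stochastic sequences}\label{sec:fast}

Equation~\eqref{eq:fast} suggests that $\Sf$ squares probabilities, and so underrates rare events. To turn this into a proof, the distortion has to outweigh the cost of describing the source. We therefore use a single finite automaton whose conditional probabilities become arbitrarily small.

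The automaton $A$ prints a sequence of \emph{blocks}. It starts each block by reading a bit.
\begin{itemize}
\item If the bit is $0$, it copies its input to its output up to and including the first $1$, and then prints $0$.
\item If the bit is $1$, it reads pairs of bits and prints $0$ for each pair $00$. At the first pair $uv\neq00$, it prints $11uv$.
\end{itemize}
On a random input the blocks are independent. For $k\geq0$, the block $0^k10$ has probability $2^{-k-2}$, and each of the three blocks $0^k11uv$ has probability $2^{-2k-3}$. The blocks form a prefix-free set, have mean length $11/3$, and determine the input bits that produced them. The output measure $\mu_A$ is a hidden Markov source and is computable in polynomial time.

\begin{thm}[\emph{$\Sf$ fails on a hidden Markov source}]\label{thm:fast}
Suppose that $U$, on every input beginning with $I(A)$, prints $n$ symbols within $ns(n)$ steps, where $s(n)=o(\sqrt n)$ is nondecreasing. For every large $n$ there is a loss function, depending only on $U$ and the value $s(n)$, such that under $\mu_A$
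\[
R_n(\Sf)=\Omega\big(n/s(n)^2\big).
\]
In particular, if $s$ is constant, then one fixed loss function gives $R_n(\Sf)=\Omega(n)$.
\end{thm}

The usual step-by-step universal machine has constant $s$, since $A$ uses no work tape. On that machine and that source, $R_n(\Sk)=O(\sqrt n)$ for all loss functions by Theorem~\ref{thm:linear}. A polylogarithmic $s$ still leaves $\Sf$ with regret $n/\log^{O(1)}n$.

\begin{proof}
Write $\mu=\mu_A$ and $a=4^{|I(A)|}$. Let $k$ be least with $2^k>96\,a\,s(n)$, and put $\gamma=3\cdot2^{-k-1}<1/(64\,a\,s(n))$. Let a missed $1$ cost $\ell(1,0)=1$, let a false alarm cost $\ell(0,1)=\gamma/2$, and let correct predictions cost nothing.

Consider a history $x=w0^k1$, where $w$ is a concatenation of blocks and $m=|x|+1\leq n$. Then $\mu(x1)=\gamma\mu(x0)$. The string $x0$ ends a block, so it has a program on $A$ of length exactly $-\log\mu(x0)$. By \eqref{eq:fast},
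\[
\Sf(x0)\geq\frac{\mu(x0)^2}{a\,m\,s(n)},\qquad
\Sf(x1)\leq\frac2m\sum_{p\to x1}4^{-|p|}\leq\frac{2M(x1)^2}m .
\]
If $M(x1)\leq4\mu(x1)$, it follows that
\[
\Sf(x1)/\Sf(x0)\leq32\,a\,s(n)\gamma^2<\gamma/2 .
\]
In that case $\Lambda_{\Sf}$ predicts $0$ while $\Lambda_\mu$ predicts $1$. The history $x$ then contributes $\mu(x1)-\gamma\mu(x0)/2=\mu(x1)/2$ to the regret. Hence $R_n(\Sf)\geq\frac12\E_\mu Q$, where $Q$ counts the prefixes $y$ of $x_{1:n}$ that have the form $w0^k11$ and satisfy $M(y)\leq4\mu(y)$.

A block begins with $0^k11$ with probability $\beta=3\cdot2^{-2k-3}=\Theta(s(n)^{-2})$. Let $J=\lfloor n/16\rfloor$, so that $J\beta\geq16$ for large $n$. Each of the following fails with probability at most $\frac14$:
\begin{itemize}
\item the first $J$ blocks have total length at most $n$, by Markov's inequality;
\item at least $J\beta/2$ of them begin with $0^k11$, by Chebyshev's inequality;
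\item $M\leq4\mu$ on every prefix of the sequence, by \eqref{eq:ville}.
\end{itemize}
So $Q\geq J\beta/2$ with probability at least $\frac14$, and $R_n(\Sf)\geq J\beta/16$.
\end{proof}

The loss in Theorem~\ref{thm:fast} is asymmetric. If we may choose the machine, $0$-$1$ loss suffices. This parallels the counterexamples of \citet{hutter06} for monotone complexity.

\begin{prop}\label{prop:zeroone}
There are a reference machine and a hidden Markov source, computable in polynomial time, for which $R_n(\Sf)=\Omega(n)$ under $0$-$1$ loss.
\end{prop}

\begin{proof}
Let $V$ start each block by reading two bits. If they are $00$, it prints $0$. Otherwise it reads four more, and prints $1$ followed by all six. Let $\mu$ be its output measure, and take $U$ from Proposition~\ref{prop:clock}. If $w$ is a nonempty concatenation of blocks and $m=|w|+1$, then \eqref{eq:fast} gives
\[
\tau(m)\Sf(w0)\geq\frac{\mu(w)^2}{4^3},\qquad
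\tau(m)\Sf(w1)\leq\frac{2\cdot48\,\mu(w)^2}{4^7}+\frac{2M(w)^2}{m^{38}} .
\]
If $M(w)\leq4\mu(w)$, the prediction is therefore $0$. As $\mu(1\mid w)=\frac34$, the conditional regret is $\frac12$. Blocks have length at most $7$, so \eqref{eq:ville} gives $R_n(\Sf)\geq\frac12\cdot\frac34\,(n/7-1)$.
\end{proof}

\section{Time complexity}\label{sec:time}

\citet[Thms.~14 and 20]{filan} approximate $\Sk$ deterministically in doubly-exponential time, and in exponential time along a polynomial-time computable sequence. Sampling programs saves an exponential in both cases. The same idea underlies the \textsc{guess} algorithm of \citet{schmidhuber} and the estimation of randomised $Kt$ complexity by \citet{oliveira}.

\begin{thm}[\emph{$\Sk$ in randomised exponential time}]
There is a randomised algorithm that, given $x$ and $0<\eps<1$, with probability at least $\frac23$ returns $\Sk(x)$ to relative error $\eps$ in time polynomial in $|x|$, $1/\eps$ and $1/\Sk(x)$. For fixed $\eps$ this time is $2^{O(|x|)}$. It is polynomial on the inputs $x_{1:n}0$ and $x_{1:n}1$ if $x_{1:\infty}$ is computable in polynomial time.
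\end{thm}

\begin{proof}
For $\delta=\frac12,\frac14,\dotsc$, use Proposition~\ref{prop:add} to estimate $\Sk(x)$ to within $\delta$ with failure probability $\delta/3$. Return the first estimate that is at least $\delta(1+1/\eps)$. With probability at least $\frac23$, no estimate fails. Then $\delta\leq\eps\Sk(x)$ when the algorithm stops, and it stops at the latest when $\delta(2+1/\eps)\leq\Sk(x)$.

Proposition~\ref{prop:sample}, applied to the uniform sampler, gives $\Sk(x)\geq2^{-O(|x|)}$. Applied to the sampler that prints $x_{1:n}$ and one random bit, it gives $\Sk(x_{1:n}b)\geq(n+2)^{-O(1)}$.
\end{proof}

\section{Discussion}

The two speed priors differ only in whether a program of length $l$ has weight $2^{-l}$ or $4^{-l}$, and on the usual machines this decides whether they can handle noise. $\Sk$ predicts every polynomially covered measure, at a worst-case rate that no predictor can improve. $\Sf$ can have linear regret on the output of a finite automaton.

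The work closest to condition (E) concerns sampling rather than prediction. \citet{sinclair} showed that estimates correct up to a polynomial factor suffice for approximate sampling on a tree. \citet{rohatgi} extended their random walk to average-case errors, under conditions close to (E), and \citet{golowich} studied particle methods in the same setting. The principle that rough estimates yield samplers belongs to this line of work. Proposition~\ref{prop:branch} provides the form that the loss bounds need: an inequality at each individual string, with the running time already charged.

The work closest to condition (S) is that of \citet{voitovych}, who learn VC classes when the covariates come from an unknown efficient sampler. Like the predictor of \citet{vovk}, their learner is built for a polynomial time bound chosen in advance. Theorem~\ref{thm:main} concerns one prior, which adapts to both $h$ and $Z$.

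Several questions remain. We do not know whether $\Sf$ has sublinear regret under $0$-$1$ loss on the usual machines, nor whether some specially designed reference machine makes it succeed for all losses. For polynomial-time computable measures, we have shown that $\Sk$ attains regret of order $\sqrt{n\log n}$ on one reference machine, and it is open whether this happens on all of them. Finally, we have not improved the unconditional deterministic time bounds for $\Sk$.

\end{document}
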